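\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{propn}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\cT}{\mathcal T}
\newcommand{\At}{\widetilde A}
\newcommand{\Wl}{\underline W}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Optimal regret for learning to price a queue with balking customers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study a single-server queue in which customers join or balk depending on the price and the workload, and the operator does not know the service-time distribution. Bodas, Honnappa, Mandjes and Ravner gave a pricing algorithm whose regret bound over time $T$ is at best of order $\sqrt T$, under a strong concavity condition on the revenue. We give an algorithm without tuning parameters that uses the same information. For service times of finite variance its regret is $O(\log T)$ under that condition, and $O(\sqrt T)$ with no condition on the shape of the revenue. We also prove that the mean effective interarrival time is strongly convex in the price for a broad class of joining rules, so that for these rules the logarithmic bound needs no shape hypothesis. More generally, we determine the minimax rate for every moment order in $(1,2]$ and every order of flatness at the optimum. Finally, we attain logarithmic regret against the best workload-dependent pricing rule, and show that no policy can improve on this rate.
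\end{abstract}

\section{Introduction}

An operator sells access to a single server. Each potential customer sees the price and the current waiting time, and then joins or leaves unobserved. The best price depends on the service-time distribution, because the work admitted now deters later customers. We ask how much revenue must be lost when this distribution has to be learned during operation.

\medskip
{\it Pricing with known and unknown primitives~---}
The literature falls into two parts.
\begin{itemize}
\item[$\circ$] With known primitives, the pricing of observable queues goes back to Naor \cite{Naor}. Lin, Shang and Sun \cite{LSS} study prices that depend on the waiting time, through delay differential equations. Stationary workloads are classically described by Volterra equations \cite{BP}, also when the arrival rate depends on the workload \cite{BBH,BBBK}.
\item[$\circ$] With unknown primitives, an algorithm is judged by its {\it regret}: the revenue it loses relative to an informed operator. Our results belong to this part.
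\end{itemize}

{\it The setting~---}
We work in the model of Bodas, Honnappa, Mandjes and Ravner \cite{BHMR}, where the potential arrival rate and the joining probability are known. Their algorithm takes a stochastic gradient step after each of $L$ windows, of increasing nominal lengths $T_k^*$. Their main result \cite[Theorem 6.5]{BHMR} is the regret bound
\begin{equation}\label{eq:old}
O\Big(\sum_{k=1}^L T_k^*\,k^{-\alpha/2}\Big),\qquad \tfrac12<\alpha\le1 .
\end{equation}
With $T=\sum_{k\le L}T_k^*$, the sum is at least $T/\sqrt L\ge\sqrt{T_1^*T}$. The theorem assumes a strong concavity condition on the revenue, pathwise contraction and gradient bounds, and a bound on the gradient bias \cite[Assumptions 2.3, 3.3, 3.4, 6.3]{BHMR}. The concavity condition is not verified for any example, and what happens without it is posed as an open problem. A second-order expansion at the optimum would replace $k^{-\alpha/2}$ by $k^{-\alpha}$ in \eqref{eq:old}. That would keep all the hypotheses, and for unbounded windows it would still not give $O(\log T)$.

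\medskip
{\it Related work on learning in queues~---}
For the GI/GI/1 queue without balking, Chen, Liu and Hong \cite{CLH} obtained regret $O(\log^2T)$. Li, Liang, Chen and Zhang \cite{LLCZ} improved this to $O(\log T)$; see also \cite{CDT}. The general theorem in \cite{LLCZ} requires a strong convexity condition, a Wasserstein contraction, and a fourth moment of a Lyapunov function. For Markovian queues with balking, Podorojnyi and Ravner \cite{PR} alternate between estimating valuations and re-optimizing the price. Chen, Hong and Liu \cite{CHL} obtain square-root regret, up to logarithms, for unknown demand and a finite price menu in a birth--death model. We know of no earlier improvement of \eqref{eq:old}, and of no lower bound, for the model of \cite{BHMR}.

\medskip
{\it Contributions~---}
We describe in turn the hypotheses, the results and the methods.
\begin{itemize}
\item[(1)] We use none of the four assumptions of \cite{BHMR} listed above. We ask instead for a weak uniform decay of the joining probability (Assumption~\ref{ass:H}) and for a service-time moment of some order $r\in(1,2]$.

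\item[(2)] Our algorithm changes the price $O(\log n)$ times over $n$ customers. Without knowing $r$ or the shape of the revenue, it attains all of the following regret rates (Theorem~\ref{thm:upper}), also with time $T$ in place of $n$.
\begin{center}
\begin{tabular}{lcc}
\toprule
Revenue loss away from the optimum & $r=2$ & $1<r<2$\\
\midrule
at least quadratic & $\log n$ & $n^{2/r-1}$\\
at least of order $\kappa>2$ & $n^{(\kappa-2)/(2\kappa-2)}$ & $n^{(\kappa-r)/(r\kappa-r)}$\\
no condition & $\sqrt n$ & $n^{1/r}$\\
\bottomrule
\end{tabular}
\end{center}
The last two rows describe what can be achieved without strong concavity. Every entry is minimax optimal among policies that reprice only when the system is empty. For the part of the regret caused by suboptimal prices, it is optimal among all policies (Theorem~\ref{thm:lower}).

\item[(3)] For a broad class of joining rules, which contains both examples of \cite{BHMR}, the loss is at least quadratic for {\it every} service-time distribution (Theorem~\ref{thm:convex}). For these rules the first row applies with no hypothesis on the revenue.

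\item[(4)] We also attain the first row against a stronger benchmark, the optimal workload-dependent rule. Here the matching lower bound holds for the full regret of every policy (Theorem~\ref{thm:dyn}).

\item[(5)] The operator sees the service times, so no gradient needs to be estimated. We insert a trimmed empirical distribution into a backward form of the classical Volterra equation, and optimize. Several ingredients are borrowed: updating at regeneration epochs \cite{Fu,CHL}, treating transients by a Poisson equation (as in \cite{LLCZ}), stability of maximizers under a growth condition \cite{BS}, trimming \cite{OOR}, Le Cam's method \cite{Tsy}, and the rare large atom that limits heavy-tailed mean estimation \cite{DLLO}. Moment-dependent regret exponents also occur in bilateral trade \cite{Zhao}.
\end{itemize}

Section~\ref{sec:model} gives the model and the algorithm, and Section~\ref{sec:queue} the queueing results. Section~\ref{sec:est} treats the estimator, Section~\ref{sec:conv} the price iterates, and Section~\ref{sec:regret} the regret. Section~\ref{sec:end} concludes. The longer proofs are in Appendix~\ref{app}.

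\section{Model and objectives}\label{sec:model}

This section fixes the dynamics, the performance criterion and the algorithm.

\subsection{Dynamics and policies}

Potential customers arrive as a Poisson process of rate $\Lambda$ at a first-come-first-served queue, which is empty at time $0$. Prices lie in $\cP=[\underline p,\overline p]$, where $0\le\underline p<\overline p$. A customer who sees price $p$ and workload $w$ joins with probability $H(p,w)$. Write $a_p(w)=\Lambda H(p,w)$. The joining customers have i.i.d.\ positive service times $S_1,S_2,\dots$, independent of the other primitives, with distribution $G$, tail $\overline G$ and mean $m=m_G$.

The operator knows $\Lambda$ and $H$, but not $G$. The operator observes the workload $W(\cdot)$, and hence the counting process $N(\cdot)$ of effective arrivals and their service times. A {\it policy} is a $\cP$-valued process $P(\cdot)$, predictable with respect to these observations and an independent randomization. The $i$-th joining customer arrives at $\At_i$, finds workload $\Wl_i$ and pays $P_i=P(\At_i)$.

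Let $\sigma_0=0$ and let $\sigma_j$ be the end of the $j$-th busy period. We call $(\sigma_{j-1},\sigma_j]$ the $j$-th {\it cycle}. A policy is {\it cyclic} if its price is constant on each cycle. The following assumption is in force throughout.

\begin{ass}\label{ass:H}
$H$ is Borel and $\inf_pH(p,0)>0$. There is a nonincreasing $h:[0,\infty)\to[0,\infty)$ with $\int_0^\infty h(w)^2(1+w)^{-1}dw<\infty$ such that
\[
H(p,w)\le h(w),\qquad |H(p,w)-H(p',w)|\le h(w)|p-p'| .
\]
\end{ass}

Thus $h(w)\to0$, but decay as slow as $1/\log w$ is allowed. The two examples of \cite{BHMR}, with $\theta_1,\theta_2>0$, satisfy the assumption.

\begin{example}\label{ex:exp}
$H(p,w)=e^{-\theta_1p-\theta_2w}$, with $h(w)=\max(1,\theta_1)e^{-\theta_2w}$.
\end{example}
\begin{example}\label{ex:poly}
$H(p,w)=(1+\theta_1p^2+\theta_2w^2)^{-1}$, with $h(w)=\max(1,2\theta_1\overline p)/(1+\theta_2w^2)$.
\end{example}

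\subsection{Revenue and regret}

Let $\Psi(p)$ be the long-run revenue per unit time at the fixed price $p$. For bounded Borel $f$ define
\[
Kf(w)=K_Gf(w)=\int_0^\infty\overline G(x)f(w+x)\,dx=\E\int_w^{w+S}f(t)\,dt ,\qquad S\sim G.
\]

\begin{propn}\label{prop:formula}
The equation
\begin{equation}\label{eq:y}
y_p=a_p\,(1+Ky_p)
\end{equation}
has a unique bounded Borel solution, and
\begin{equation}\label{eq:Psi}
\Psi(p)=\frac p{A(p)},\qquad\text{where}\quad A(p)=m+\frac1{y_p(0)} .
\end{equation}
\end{propn}

The proof is in Section~\ref{sec:identity}. The number $A(p)$ is the stationary mean effective interarrival time. For any distribution $F$ on $[0,\infty)$ with finite mean, we define $A_F$ and $\Psi_F$ by \eqref{eq:y}--\eqref{eq:Psi} with $F$ in place of $G$. These functions are Lipschitz in $p$ (Appendix~\ref{app:sens}).

Let $\Psi^*=\max_\cP\Psi$ and let $\cP^*$ be the set of maximizers. As in \cite{BHMR}, the regret up to a stopping time $\tau$ of finite mean is
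\[
R(\tau)=\Psi^*\,\E\tau-\E\sum_{i\le N(\tau)}P_i .
\]
For $r\in(1,2]$ let $\cG_r(M)=\{G:\E S^r\le M\}$. We say that $G$ has {\it growth} $\kappa\in[2,\infty)$, with constant $c_0>0$, if
\begin{equation}\label{eq:growth}
\Psi^*-\Psi(p)\ge c_0\operatorname{dist}(p,\cP^*)^\kappa\qquad(p\in\cP).
\end{equation}
Growth $\kappa=\infty$ means that nothing is assumed. The concavity condition of \cite{BHMR} is used there in the form $\Psi'(p)(p-p^*)\le-K_0(p-p^*)^2$, which implies growth $2$. Put
\[
q=\frac\kappa{\kappa-1},\qquad \beta=q\Big(1-\frac1r\Big),\qquad
\rho_{r,\kappa}(x)=\begin{cases}1+\log x,&r=\kappa=2,\\ x^{1-\beta},&\text{otherwise},\end{cases}
\]
with $q=1$ if $\kappa=\infty$. Then $q\le2$ and $\beta\le1$, and $\beta=1$ only if $r=\kappa=2$.

We write $c,C$ for positive constants that may change from line to line. Unless stated otherwise they depend only on $\Lambda,H,\cP,r,M,\kappa,c_0$. Put $\overline m=M^{1/r}+1$.

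\subsection{The algorithm}\label{sec:alg}

Let $\widehat G_n$ be the empirical distribution of $S_1,\dots,S_n$ after one largest observation has been replaced by $0$.
\begin{itemize}
\item[$\circ$] In the first cycle, charge any $p_0\in\cP$.
\item[$\circ$] At time $\sigma_j$, $j\ge1$, let $n_j$ be the largest power of two not exceeding $N(\sigma_j)$. During the next cycle charge
\[
p_j=\min\operatorname*{arg\,max}_{p\in\cP}\Psi_{\widehat G_{n_j}}(p).
\]
\end{itemize}
The first $n$ customers see at most $1+\log_2n$ price changes. The objective can be evaluated by iterating \eqref{eq:y}, which converges geometrically by Lemma~\ref{lem:contract}.

\medskip
\noindent{\it Example~\ref{ex:exp} (continued).} With $\lambda=\Lambda e^{-\theta_1p}$, the iteration gives
\[
y_p(0)=\sum_{n\ge0}\lambda^{n+1}\prod_{i=1}^n\frac{1-\E e^{-i\theta_2S}}{i\theta_2}.
\]

\section{The workload process and the revenue function}\label{sec:queue}

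We first derive an exact expression for the regret, and then study the shape of $\Psi$. The only property of $G$ used in this section is $m\le\overline m$, and $\overline m$ may be any positive number.

\subsection{A contraction and a regret identity}\label{sec:identity}

Put $\overline a=\Lambda\min(1,h)$, so that $a_p\le\overline a$ for all $p$.

\begin{lemma}\label{lem:contract}
There is a function $\omega$ with $1\le\omega\le C$ such that $\overline a\,K_F\,\omega\le\omega/2$ whenever $m_F\le\overline m$.
\end{lemma}
\begin{proof}
Choose $w_0$ with $\overline m\,\overline a(w_0)\le1/2$. Let $\varphi(w)=\Lambda\overline m\,e^{4\Lambda(w_0-w)}$ and $\omega=1+4\varphi$. Considering $w\ge w_0$ and $w<w_0$ separately gives $\overline m\,\overline a\le1/2+\varphi$. Since $\overline F\le1$, we have $K_F\varphi\le\varphi/(4\Lambda)$. Hence $\overline aK_F\omega\le\overline m\,\overline a+\varphi\le1/2+2\varphi=\omega/2$.
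\end{proof}

So $a_pK$ has norm at most $1/2$ for $\|f\|_\omega=\sup|f|/\omega$, and this norm is equivalent to the supremum norm $\|\cdot\|$. The operator
\[
\cU_p=(I-a_pK)^{-1}=\sum_{n\ge0}(a_pK)^n
\]
is therefore positive and has norm at most $C$. The unique bounded solution of \eqref{eq:y} is $y_p=\cU_pa_p$. Inserting $0\le y_p\le C$ into \eqref{eq:y} gives
\begin{equation}\label{eq:bounds}
a_p\le y_p\le Ch,\qquad c\le y_p(0)\le C,\qquad c\le A(p)\le C .
\end{equation}

\begin{lemma}\label{lem:dynkin}
Consider any policy.
\begin{itemize}
\item[(a)] Let $u$ be bounded and Borel with $u(0)=0$, and let $V(w)=\int_0^wu$. For a stopping time $\tau$ of finite mean,
\[
\E V(W(\tau))=\E\int_0^\tau\big(a_{P(t)}Ku-u\big)(W(t))\,dt .
\]
For a cyclic policy, $u$ and $V$ may also depend on the current price, provided $u$ is jointly Borel and bounded.
\item[(b)] Given the history up to $\sigma_j$, the expectation of $\sigma_{j+1}-\sigma_j$ is at most $C$.
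\end{itemize}
\end{lemma}
\begin{proof}
(a) On each path,
\[
V(W(\tau))=-\int_0^\tau u(W(t))\,dt+\sum_{i\le N(\tau)}\big[V(\Wl_i+S_i)-V(\Wl_i)\big].
\]
The intensity of $N$ is $a_{P(t)}(W(t-))$, and $\E V(w+S)-V(w)=Ku(w)$. The absolute values of the summands have total expectation at most $\|u\|m\Lambda\E\tau$, so the compensation formula gives the claim. A cyclic policy changes $V$ only when $W=0$, where every $V$ vanishes, so the pathwise identity persists.

(b) By conditioning it suffices to take $j=0$. Let $u=\sum_{n\ge0}(\overline aK)^n1$ on $(0,\infty)$ and $u(0)=0$. The integrand in (a) is at most $-1$ when $W>0$, and at most $C$ when $W=0$. Use $\tau=\sigma_1\wedge t$ and $V\ge0$, and let $t\to\infty$. This gives $\E(\sigma_1-\At_1)\le C\,\E\At_1$. Finally $\E\At_1\le1/\inf_pa_p(0)$.
\end{proof}

In particular $n/\Lambda\le\E\At_n\le\E\sigma_n\le Cn$, so $n$ customers correspond to time of order $n$.

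\begin{proof}[Proof of Proposition~\ref{prop:formula}]
Let $u_p=1-y_p/y_p(0)$ and $V_p(w)=\int_0^wu_p$. From $K1=m$ and \eqref{eq:y} we get $a_pKu_p-u_p=A(p)a_p-1$. For a cyclic policy, Lemma~\ref{lem:dynkin} therefore yields
\begin{equation}\label{eq:time}
\E\tau=\E\sum_{i\le N(\tau)}A(P_i)-\E V_{P(\tau)}(W(\tau)).
\end{equation}
For a fixed price and $\tau=\sigma_1$ this reads $\E\sigma_1=A(p)\E N(\sigma_1)$. The renewal reward theorem gives \eqref{eq:Psi}.
\end{proof}

It follows that $c\le\Psi^*\le C$. Define the loss per customer
\[
\gamma(p)=\Psi^*A(p)-p=A(p)\big(\Psi^*-\Psi(p)\big)\ge0 .
\]
In the spirit of \cite{CLH,BHMR}, we split the regret into a part caused by suboptimal prices and a transient part:
\[
R_1(\tau)=\E\sum_{i\le N(\tau)}\gamma(P_i),\qquad R_2(\tau)=R(\tau)-R_1(\tau).
\]

\begin{lemma}\label{lem:R2}
For every cyclic policy, $-\Psi^*\,\E W(\tau)\le R_2(\tau)\le C$.
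\end{lemma}
\begin{proof}
By \eqref{eq:time}, $R_2(\tau)=-\Psi^*\E V_{P(\tau)}(W(\tau))$. By \eqref{eq:bounds}, $1-Ch\le u_p\le1$. Since $h(w)\to0$, this gives $-C\le V_p(w)\le w$.
\end{proof}

\subsection{Convexity of the mean effective interarrival time}

The next condition involves only the known function $H$.

\begin{ass}\label{ass:reg}
$H$ is positive, nonincreasing in each argument, and twice continuously differentiable in $p$. The functions
\[
\xi=-\partial_p\log H,\qquad \zeta=H\,\partial_p^2(1/H)
\]
are bounded, $\zeta\ge0$, and $\inf_p\zeta(p,0)>0$. In addition, one of the following holds:
\begin{itemize}
\item[(a)] $\xi(p,w)$ is nonincreasing in $w$;
\item[(b)] $H(p,w)=H_0(p+\theta w)$ for some function $H_0$ and some $\theta>0$.
\end{itemize}
\end{ass}

Case (a) covers Example~\ref{ex:exp}, where $\xi=\theta_1$ and $\zeta=\theta_1^2$, and Example~\ref{ex:poly}, where $\xi=2\theta_1pH$ and $\zeta=2\theta_1H$. Case (b) describes customers with random valuations and a linear waiting cost. There $\zeta\ge0$ is Myerson's regularity condition \cite{My}. Logistic valuations are an instance.

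\begin{thm}\label{thm:convex}
Under Assumption~\ref{ass:reg}, for every $G$ with $m\le\overline m$,
\[
c\le\frac{\zeta(p,0)}{y_p(0)}\le A''(p)\le C\qquad(p\in\cP).
\]
Consequently the optimal price $p^*$ is unique, $\gamma(p)\ge c(p-p^*)^2$, and $G$ has growth $2$ with a constant that depends only on $\Lambda,H,\cP,\overline m$.
\end{thm}

The proof is in Appendix~\ref{app:convex}.

\section{Revenue estimator}\label{sec:est}

This section bounds the error of $\Psi_{\widehat G_n}$. The appropriate distance between distributions is
\[
D(F,G)=|m_F-m_G|+D_0(F,G),\qquad D_0(F,G)=\int_0^\infty h(x)\,|\overline F(x)-\overline G(x)|\,dx .
\]
The weight $h$ reflects that very long jobs matter mainly through their contribution to the mean. For a function on $\cP$, let $\|\cdot\|_{\rm Lip}$ be the sum of its supremum norm and its Lipschitz constant.

\begin{propn}\label{prop:sens}
If $m_F,m_G\le\overline m$, then
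\[
\|A_F-A_G-(m_F-m_G)\|_{\rm Lip}\le C\,D_0(F,G),\qquad \|\Psi_F-\Psi_G\|_{\rm Lip}\le C\,D(F,G).
\]
\end{propn}

\begin{propn}\label{prop:est}
If $G\in\cG_r(M)$, then $\E\,D(\widehat G_n,G)^2\le Cn^{2/r-2}$ for all $n\ge1$.
\end{propn}

The proofs are in Appendices~\ref{app:sens} and~\ref{app:est}. Discarding one observation is what makes the second moment finite when $r<2$.

\section{Convergence of the price iterates}\label{sec:conv}

We now turn the estimation error into a bound on the revenue gap. For $j\ge1$ put
\[
d_j=D(\widehat G_{n_j},G),\qquad \Delta_j=\sup\big\{D(\widehat G_{2^\nu},G):\nu\in\mathbb N_0,\ 2^\nu>j/2\big\},
\]
and let $d_0=\Delta_0=1$. The variable $d_j$ is determined by the history up to $\sigma_j$, while $\Delta_j$ is a function of the sequence $(S_i)$ alone. Since $N(\sigma_j)\ge j$, we have $d_j\le\Delta_j$. Summing Proposition~\ref{prop:est} over the powers of two above $j/2$ gives $\E\Delta_j^2\le Cj^{2/r-2}$. By Jensen's inequality,
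\begin{equation}\label{eq:Delta}
\E\Delta_j^q\le C(j+1)^{-\beta}\qquad(j\ge0).
\end{equation}

\begin{thm}\label{thm:price}
Let $G\in\cG_r(M)$ have growth $\kappa\in[2,\infty]$. Then $\Psi^*-\Psi(p_j)\le Cd_j^q$ for all $j\ge0$. In particular, if $\kappa<\infty$, then $\E\operatorname{dist}(p_j,\cP^*)^\kappa\le C(j+1)^{-\beta}$.
\end{thm}
\begin{proof}
The first claim is trivial if $d_j\ge1$. Otherwise $F=\widehat G_{n_j}$ has mean at most $\overline m$. Let $p^*$ be a point of $\cP^*$ nearest to $p_j$. Since $p_j$ maximizes $\Psi_F$, Proposition~\ref{prop:sens} gives
\[
\Psi^*-\Psi(p_j)\le(\Psi-\Psi_F)(p^*)-(\Psi-\Psi_F)(p_j)\le Cd_j|p_j-p^*| .
\]
If $\kappa=\infty$, use $|p_j-p^*|\le\overline p$. Otherwise use $|p_j-p^*|\le C(\Psi^*-\Psi(p_j))^{1/\kappa}$ and rearrange. The second claim follows from \eqref{eq:growth} and \eqref{eq:Delta}.
\end{proof}

\section{Regret analysis}\label{sec:regret}

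We prove the upper bound, show that it is sharp, and then strengthen the benchmark.

\subsection{Upper bound}

\begin{thm}\label{thm:upper}
Let $G\in\cG_r(M)$ have growth $\kappa\in[2,\infty]$. For all $n,T\ge1$, the algorithm of Section~\ref{sec:alg} satisfies
\[
R(\At_n)\le C\rho_{r,\kappa}(n),\qquad R(T)\le C\rho_{r,\kappa}(T).
\]
In particular, if $\E S^2<\infty$, then $R(T)=O(\sqrt T)$. If moreover $G$ has growth $2$, as it always does under Assumption~\ref{ass:reg}, then $R(T)=O(\log T)$.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:R2} it suffices to bound
$R_1(\tau)=\E\int_0^\tau\gamma(P(t))\,a_{P(t)}(W(t))\,dt$.
In cycle $j+1$ the integrand is at most $Cd_j^q$, by Theorem~\ref{thm:price}. Conditioning at $\sigma_j$ and using Lemma~\ref{lem:dynkin}(b),
\begin{equation}\label{eq:sum}
R_1(\tau)\le C\sum_{j\ge0}\E\big[d_j^q\,\mathbf 1\{\sigma_j<\tau\}(\sigma_{j+1}-\sigma_j)\big]
\le C\sum_{j\ge0}\E\big[\Delta_j^q\,\mathbf 1\{\sigma_j<\tau\}\big].
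\end{equation}
For $\tau=\At_n$ only the terms $j<n$ contribute, and \eqref{eq:Delta} gives the claim.

For $\tau=T$ let $N^\circ$ be the number of potential arrivals in $[0,T]$. It is independent of $(S_i)$, and $\sigma_j<T$ implies $j\le N^\circ$. So \eqref{eq:sum} is at most $C\,\E\rho_{r,\kappa}(N^\circ+1)$. By concavity this is at most $C\rho_{r,\kappa}(\Lambda T+1)\le C\rho_{r,\kappa}(T)$.
\end{proof}

\subsection{Lower bound}

\begin{thm}\label{thm:lower}
Let $r\in(1,2]$.
\begin{itemize}
\item[(a)] Let $\kappa\in[2,\infty]$ and $M=7$. There are $\Lambda,\cP,H$ satisfying Assumption~\ref{ass:H}, and $c_0>0$, with the following property. For all sufficiently large $n$ and every policy, some $G\in\cG_r(M)$ of growth $\kappa$ satisfies
\[
R_1(\At_n)\ge c\,\rho_{r,\kappa}(n).
\]
If the policy is cyclic, then also $R(\At_n)\ge c\,\rho_{r,\kappa}(n)$.
\item[(b)] For $\kappa=2$ the same conclusion holds in Example~\ref{ex:exp}, for any $\Lambda,\theta_1,\theta_2,\cP,M$ such that some distribution $G_0$ with $\E S^r<M$ has its optimal price in the interior of $\cP$. Here the constants may depend on $G_0$.
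\end{itemize}
\end{thm}

The proof is in Appendix~\ref{app:lower}. Part (b) shows that the moment order matters already in Example~\ref{ex:exp}. If $r<4/3$, no algorithm has $R_1(\At_n)=O(\sqrt n)$ uniformly over $\cG_r(M)$. Remark~\ref{rem:negative} explains why a lower bound on $R$ itself needs a restriction on the policy.

\subsection{Workload-dependent prices}

An operator who may reprice during a busy period should be compared with the best policy of that kind. For $z\in\mathbb R$ let
\[
\Phi(w,z)=\max_{p\in\cP}a_p(w)(p-z).
\]

\begin{ass}\label{ass:dyn}
This maximum is attained at a Borel function $\varpi(w,z)$ that is Lipschitz in $z$, uniformly in $w$.
\end{ass}

Again the condition concerns $H$ alone. In Example~\ref{ex:exp}, $\varpi$ is the projection of $z+1/\theta_1$ onto $\cP$. In Example~\ref{ex:poly} it is the projection of $z+(z^2+(1+\theta_2w^2)/\theta_1)^{1/2}$. The next proposition, proved in Appendix~\ref{app:hjb}, concerns the average-reward optimality equation; compare \cite{LSS}.

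\begin{propn}\label{prop:hjb}
For every distribution $F$ on $[0,\infty)$ with finite mean, there is a unique pair consisting of a number $g_F$ and a bounded Borel function $u_F$ such that
\begin{equation}\label{eq:hjb}
u_F(w)=g_F-\Phi\big(w,K_Fu_F(w)\big)\quad(w\ge0),\qquad u_F(0)=0 .
\end{equation}
Put $z_F=K_Fu_F$. If $m_F,m_G\le\overline m$, then $|g_G|\le C$, $|u_G-g_G|\le Ch$, and $\|z_F-z_G\|\le C\,D(F,G)$.
\end{propn}

Write $g,u,z$ for these objects under the true $G$. Let $V(w)=\int_0^wu$ and
\[
\ell(p,w)=\Phi(w,z(w))-a_p(w)(p-z(w))\ge0 .
\]
Then $a_pKu-u=\ell(p,\cdot)+pa_p-g$. For every policy, Lemma~\ref{lem:dynkin}(a) gives
\begin{equation}\label{eq:dyn}
R^{\rm dyn}(\tau):=g\,\E\tau-\E\sum_{i\le N(\tau)}P_i
=\E\int_0^\tau\ell(P(t),W(t))\,dt-\E V(W(\tau)).
\end{equation}
Take $\tau=\sigma_j$. We see that no policy earns more than $g\,\E\sigma_j$ in expectation over $j$ cycles, and that the rule $w\mapsto\varpi(w,z(w))$ earns exactly this. So $g$ is the optimal revenue rate. In particular $g\ge\Psi^*$ and $R\le R^{\rm dyn}$.

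The {\it workload-dependent algorithm} is that of Section~\ref{sec:alg} with one change. In cycle $j+1$, $j\ge1$, it quotes $\varpi(w,z_F(w))$ at workload $w$, where $F=\widehat G_{n_j}$.

\begin{thm}\label{thm:dyn}
Let $r\in(1,2]$.
\begin{itemize}
\item[(a)] Under Assumption~\ref{ass:dyn}, for every $G\in\cG_r(M)$ and all $n,T\ge1$, the workload-dependent algorithm satisfies
\[
R^{\rm dyn}(\At_n)\le C\rho_{r,2}(n),\qquad R^{\rm dyn}(T)\le C\rho_{r,2}(T).
\]
\item[(b)] There are $\Lambda,\cP,H$ satisfying Assumptions~\ref{ass:H} and~\ref{ass:dyn} such that, for all sufficiently large $n$ and every policy, $R^{\rm dyn}(\At_n)\ge c\,\rho_{r,2}(n)$ for some $G\in\cG_r(4)$.
\end{itemize}
\end{thm}
\begin{proof}
(a) Since $u\ge g-Ch$ and $g\ge\Psi^*\ge c$, we have $V\ge-C$. So it suffices to bound the integral in \eqref{eq:dyn}. We claim that in cycle $j+1$ its integrand is at most $Cd_j^2$. This is clear if $d_j\ge1$, because $\ell\le C$.

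Otherwise fix $w$ and abbreviate $z=z(w)$, $\widehat z=z_F(w)$, $p=\varpi(w,z)$ and $\widehat p=\varpi(w,\widehat z)$. Since $a_p(w)(p-\widehat z)\le a_{\widehat p}(w)(\widehat p-\widehat z)$,
\[
\ell(\widehat p,w)\le\big(a_p(w)-a_{\widehat p}(w)\big)(\widehat z-z)\le C|\widehat z-z|^2\le Cd_j^2 .
\]
Now repeat the proof of Theorem~\ref{thm:upper} from \eqref{eq:sum}, with $q=2$. Part (b) is proved in Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}\label{rem:negative}
In Example~\ref{ex:exp} with interior $p^*$ we have $g>\Psi^*$. Suppose instead that $g=\Psi^*$. Then \eqref{eq:dyn}, at the fixed price $p^*$, gives $\E\int_0^{\sigma_1}\ell(p^*,W(t))\,dt=0$. Within a cycle the workload exceeds any given level with positive probability, and it descends at unit speed. So $\ell(p^*,w)=0$ for almost every $w$, which means $z=p^*-1/\theta_1$ almost everywhere. By \eqref{eq:hjb}, $u(w)=g-c\,e^{-\theta_2w}$ almost everywhere. But then $z=Ku$ is strictly increasing, a contradiction. Hence, for the workload-dependent algorithm, $R(T)=R^{\rm dyn}(T)-(g-\Psi^*)T$ tends to $-\infty$ linearly.
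\end{remark}

\section{Concluding remarks}\label{sec:end}

When the joining behavior is known, the order of the regret is governed by how well the mean service time can be estimated and by how flat the revenue is at its maximum. Some questions remain open.
\begin{itemize}
\item[$\circ$] Equation \eqref{eq:y} relies on a one-dimensional workload. We have not treated the extensions to several servers or to unknown $H$ that are proposed in \cite{BHMR}.
\item[$\circ$] Our algorithms maximize a computed function at each update. We do not know whether the cheaper gradient recursion of \cite{BHMR} can attain the same rates.
\item[$\circ$] The constants inherit the size of $\omega$, which can be exponential in the offered load. Our lower bounds are worst-case bounds that match the dependence on the number of customers only.
\end{itemize}

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:convex}}\label{app:convex}

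We drop the subscript $p$ and denote $p$-derivatives by dots. The $n$-th term of $y=\cU a$ is
\begin{equation}\label{eq:series}
\int_{[0,\infty)^n}\ \prod_{i=0}^na(w+x_1+\dots+x_i)\ \prod_{i=1}^n\overline G(x_i)\,dx .
\end{equation}
Since $\xi$ and $\zeta$ are bounded, the first two $p$-derivatives of the integrand are at most $C(n+1)^2$ times the integrand in absolute value. Even with $\overline a$ in place of $a$, the integral is at most $C2^{-n}$, by Lemma~\ref{lem:contract}. So $y$ is twice continuously differentiable in $p$, with $\|\dot y\|,\|\ddot y\|\le C$. This gives $A''\le C$. Also, $y$ is positive and nonincreasing in both $p$ and $w$.

Put $f=-\dot y/y\ge0$. Differentiating $y/a=1+Ky$ once and twice gives
\begin{equation}\label{eq:derivs}
fy=\xi y+aK(fy),\qquad \ddot y=2\xi fy-\zeta y+aK\ddot y .
\end{equation}
The first identity says that $f=\xi+K(fy)/(1+Ky)$. Since $fy=-\dot y$ is bounded, so is $f$. Define the bounded function
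\[
\chi=2f^2y-\ddot y=y^2\,\partial_p^2(1/y).
\]
As $A''=\chi(0)/y(0)^2$, we must show that $\chi\ge\zeta y$ at $w=0$.

\medskip
{\it Case (a).} We first show that if $\phi\ge0$ is bounded and nonincreasing, then so is
\[
\Theta\phi=\frac{K(y\phi)}{1+Ky}.
\]
Let $w<w'$ and $s=\Theta\phi(w')$. Then $0\le s\le\phi(w')$. Put $\psi=y(\phi-s)$, so that $K\psi(w')=s$. For $t\le w'$ and $x\ge0$ we have $\phi(t)\ge s$, and hence
\[
\psi(t+x)\le y(t+x)(\phi(t)-s)\le\psi(t).
\]
Therefore
\[
K\psi(w)-K\psi(w')=\E\int_w^{w'}\big(\psi(t)-\psi(t+S)\big)\,dt\ge0 .
\]
So $K\psi(w)\ge s$, which is the same as $\Theta\phi(w)\ge s$.

Now let $f_0=0$ and $f_{n+1}=\xi+\Theta f_n$. Each $f_n$ is bounded, nonnegative and nonincreasing. Moreover $yf_{n+1}=\xi y+aK(yf_n)$, so $yf_n\to\cU(\xi y)=yf$. Thus $f$ is nonincreasing. By \eqref{eq:derivs} and positivity of $\cU$,
\[
\ddot y=2\,\cU(\xi fy)-\cU(\zeta y)\le2f(0)\,\cU(\xi y)-\zeta y=2f(0)fy-\zeta y .
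\]
At $w=0$ this is the required inequality.

\medskip
{\it Case (b).} By \eqref{eq:series}, $y$ is a function of $p+\theta w$. Hence $\partial_wy=\theta\dot y$, $\partial_w\dot y=\theta\ddot y$ and $\partial_w(f/y)=\theta\chi/y^2$. From \eqref{eq:derivs},
\[
\chi=\zeta y+a\,\big[2fK(fy)-K\ddot y\big].
\]
Fix $w$, and let the subscript $S$ denote evaluation at $w+S$. The three derivative relations give
\[
\theta K(fy)=\E[y-y_S],\qquad \theta K\ddot y=\E[fy-f_Sy_S],\qquad
\frac{f_S}{y_S}=\frac fy+\theta\int_w^{w+S}\frac{\chi(t)}{y(t)^2}\,dt .
\]
Substituting,
\[
2fK(fy)-K\ddot y=\E\bigg[\frac{f\,(y-y_S)^2}{\theta y}+y_S^2\int_w^{w+S}\frac{\chi(t)}{y(t)^2}\,dt\bigg]\ge-K\chi^- ,
\]
where $\chi^-=\max(-\chi,0)$ and we used $y_S\le y(t)$. So $\chi\ge\zeta y-aK\chi^-$. In particular $\chi^-\le aK\chi^-$, and Lemma~\ref{lem:contract} forces $\chi^-=0$. Thus $\chi\ge\zeta y$.

\medskip
In both cases $\gamma''=\Psi^*A''\ge c$. Any optimal $p^*$ minimizes $\gamma$ over $\cP$, with $\gamma(p^*)=0$. Hence $\gamma'(p^*)(p-p^*)\ge0$ and $\gamma(p)\ge c(p-p^*)^2$. Dividing by $A(p)\le C$ gives growth $2$. \qed

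\subsection{Proof of Proposition~\ref{prop:sens}}\label{app:sens}

Let $y_p$ and $y_p^F$ solve \eqref{eq:y} for $G$ and $F$, and write $D_0=D_0(F,G)$. We have
\[
y_p-y_{p'}=(a_p-a_{p'})(1+K_Gy_{p'})+a_pK_G(y_p-y_{p'}).
\]
Applying $\cU_p$ gives $\|y_p-y_{p'}\|\le C|p-p'|$. Inserting this on the right gives $|y_p-y_{p'}|\le C|p-p'|\,h$. The same holds for $y^F$.

Since $h$ is nonincreasing, $|f|\le h$ implies $\|(K_F-K_G)f\|\le D_0$. So $b_p=(K_F-K_G)y_p$ satisfies
\[
\|b_p\|\le CD_0,\qquad \|b_p-b_{p'}\|\le CD_0|p-p'| .
\]
The difference $e_p=y_p^F-y_p$ solves $e_p=a_p(b_p+K_Fe_p)$. By Lemma~\ref{lem:contract}, $\|e_p\|\le CD_0$. Furthermore
\[
(I-a_pK_F)(e_p-e_{p'})=(a_p-a_{p'})(b_{p'}+K_Fe_{p'})+a_p(b_p-b_{p'}),
\]
so $\|e_p-e_{p'}\|\le CD_0|p-p'|$. Finally,
\[
A_F-A_G-(m_F-m_G)=-\frac{e_p(0)}{y_p^F(0)\,y_p(0)},\qquad
\Psi_F-\Psi_G=\frac{p\,(A_G-A_F)}{A_FA_G}.
\]
Both denominators are at least $c$ and are $C$-Lipschitz in $p$. The two bounds follow. \qed

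\subsection{Proof of Proposition~\ref{prop:est}}\label{app:est}

Write $\|\cdot\|_2$ for the $L^2$ norm of a random variable. Put $b=n^{1/r}$ and $\varepsilon=n^{1/r-1}$. The count $Z(x)=\#\{i\le n:S_i>x\}$ is binomial, and the tail of $\widehat G_n$ is $(Z(x)-1)^+/n$. Decompose
\[
\frac{(Z(x)-1)^+}n-\overline G(x)=X(x)+Y(x),\qquad X(x)=\Big(\frac{Z(x)}n-\overline G(x)\Big)\mathbf 1\{x<b\}.
\]
Then $D(\widehat G_n,G)\le|\int X|+\int h|X|+(1+h(0))\int|Y|$. We bound each term by $C\varepsilon$ in $L^2$.

First, $\int X$ is the centered average of the variables $S_i\wedge b$. So
\[
\Big\|\int X\Big\|_2^2\le\frac{\E(S\wedge b)^2}n\le\frac{Mb^{2-r}}n=M\varepsilon^2 .
\]
Second, by the Minkowski and Cauchy--Schwarz inequalities,
\[
\Big\|\int h|X|\Big\|_2^2\le\frac1n\Big(\int_0^bh\,\overline G^{1/2}\Big)^2
\le\frac1n\int_0^\infty\frac{h(x)^2}{1+x}\,dx\int_0^b(1+x)\overline G(x)\,dx\le C\varepsilon^2 .
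\]
Here we used that the last integral is at most $m+\E(S\wedge b)^2/2\le Cb^{2-r}$.

Third, $|Y(x)|\le1/n$ for $x<b$. For $x\ge b$, the bound $\E[((Z-1)^+)^2]\le\E[Z(Z-1)]\le n^2\overline G(x)^2$ gives $\|Y(x)\|_2\le2\overline G(x)$. Hence
\[
\Big\|\int|Y|\Big\|_2\le\frac bn+2\,\E(S-b)^+\le\frac bn+2Mb^{1-r}=(1+2M)\varepsilon .
\]
This completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:hjb}}\label{app:hjb}

For $s\in\mathbb R$ define $\cT_{F,s}v=s-\Phi(\cdot,K_Fv)$. The function $\Phi(w,\cdot)$ is nonincreasing and $\overline a(w)$-Lipschitz. So $\cT_{F,s}$ preserves order. By Lemma~\ref{lem:contract} it is a contraction with factor $1/2$ for $\|\cdot\|_\omega$; for the existence statement, enlarge $\overline m$ if necessary. Let $v_{F,s}$ be its fixed point, which is Lipschitz in $s$.

If $s'>s$, then $\cT_{F,s'}v_{F,s}=v_{F,s}+s'-s$, and further iterates increase. Thus
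\begin{equation}\label{eq:slope}
v_{F,s'}\ge v_{F,s}+s'-s .
\end{equation}
So $s\mapsto v_{F,s}(0)$ has exactly one zero $g_F$. This proves existence and uniqueness.

Now let $m_F,m_G\le\overline m$ and $D=D(F,G)$. The contraction property gives $\|v_{G,0}\|\le C$. By \eqref{eq:slope}, $|g_G|\le C$, and so $\|u_G\|\le C$. Since $|\Phi(w,z)|\le\overline a(w)(\overline p+|z|)$, we obtain $|u_G-g_G|\le Ch$. Consequently
\[
\|(K_F-K_G)u_G\|\le|g_G|\,|m_F-m_G|+CD_0(F,G)\le CD .
\]
Hence $\|\cT_{F,g_G}u_G-u_G\|\le CD$, and by contraction $\|v_{F,g_G}-u_G\|\le CD$. Evaluating at $0$ and using \eqref{eq:slope} gives $|g_F-g_G|\le CD$. Therefore $\|u_F-u_G\|\le CD$, and
\[
\|z_F-z_G\|\le\overline m\|u_F-u_G\|+\|(K_F-K_G)u_G\|\le CD .
\]
This completes the proof. \qed

\subsection{Proofs of the lower bounds}\label{app:lower}

All three proofs use service times $S^0+bB$. Here $S^0$ has a fixed law, $b>0$, and $B$ is an independent Bernoulli variable with parameter $t$. Call the resulting law $G_t$, and use the subscript $t$ for quantities computed under it. Note that $m_t=\E S^0+bt$ and $(\E_tS^r)^{1/r}\le(\E(S^0)^r)^{1/r}+bt^{1/r}$.

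\begin{lemma}\label{lem:test}
Let $L_t(p,w)\ge0$ be Borel in $(t,p,w)$. For any policy put $\mathcal L_n(t)=\sum_{i\le n}\E_tL_t(P_i,\Wl_i)$.
\begin{itemize}
\item[(a)] If $L_0+L_{1/n}\ge s$ everywhere, then $\max\{\mathcal L_n(0),\mathcal L_n(1/n)\}\ge ns/(2e)$.
\item[(b)] Let $0<t_0\le1$ and $s>0$. If $L_t+L_{t'}\ge s(t-t')^2$ for all $t,t'\in[0,t_0]$, then $\sup_{t\le t_0}\mathcal L_n(t)\ge c\log n$, where $c$ depends only on $s$ and $t_0$.
\end{itemize}
\end{lemma}
\begin{proof}
The pair $(P_i,\Wl_i)$ is a function of $B_1,\dots,B_{i-1}$ and of independent variables whose law does not involve $t$. Let $\delta_i(t,t')$ be the total variation distance between the laws of $(B_1,\dots,B_{i-1})$ under $t$ and $t'$. Integrating against the minimum of these two laws gives
\begin{equation}\label{eq:lecam}
\E_tL_t(P_i,\Wl_i)+\E_{t'}L_{t'}(P_i,\Wl_i)\ge\big(1-\delta_i(t,t')\big)\inf(L_t+L_{t'}).
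\end{equation}
For (a), use $1-\delta_i(0,1/n)=(1-1/n)^{i-1}\ge1/e$ and sum over $i\le n$.

For (b), let $t\in[t_0/4,t_0/2]$ and $t'=t+t_0/(4\sqrt i)$. The relative entropy of the two laws is at most $i(t-t')^2/(t'(1-t'))\le1$. By Pinsker's inequality, $\delta_i(t,t')\le1/\sqrt2$. Integrating \eqref{eq:lecam} over $t$ gives $\int_0^{t_0}\E_tL_t(P_i,\Wl_i)\,dt\ge c/i$. Now sum over $i$.
\end{proof}

Put $k(w)=((1-w)^+)^2$ and $J(w)=\int_0^wk$. Thus $J(w)=1/3$ for $w\ge1$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Take $\cP=[2,4]$, $\Lambda=2$ and $a_p(w)=\lambda(p)k(w)$. If $S\ge1$, then \eqref{eq:y} becomes $y_p(w)=\lambda k(w)(1+\int_w^\infty y_p)$. Its solution is $y_p=\lambda k\,e^{\lambda(1/3-J)}$, so $y_p(0)=\lambda e^{\lambda/3}$.

Let $\phi(x)=|x|^\kappa/\kappa$, with $\phi=0$ if $\kappa=\infty$. Define $\lambda(p)>0$ by
\[
\lambda(p)^{-1}e^{-\lambda(p)/3}=p-\tfrac32+\phi(p-3).
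\]
The right side is continuously differentiable, nondecreasing and at least $1/2$. So $\lambda$ is continuously differentiable, nonincreasing and at most $2$, and Assumption~\ref{ass:H} holds. If $S\ge1$ and $m=3/2+\delta$ with $|\delta|\le1/2$, then
\[
A(p)=p+\delta+\phi(p-3).
\]

Suppose $\kappa<\infty$. The sign of $\Psi'(3+x)$ is that of $\delta-\psi(x)$, where $\psi(x)=(3+x)\phi'(x)-\phi(x)$. On $[-1,1]$ the function $\psi$ is strictly increasing, with $\psi(-1)<-2$, $\psi(1)>3$ and $|\psi(x)|\le4|x|^{\kappa-1}$. So the optimal price $p^*=3+\psi^{-1}(\delta)$ is interior, and $\gamma(p^*)=\gamma'(p^*)=0$. The elementary inequality $|\phi'(x)-\phi'(x')|\ge2^{2-\kappa}|x-x'|^{\kappa-1}$ now gives
\begin{equation}\label{eq:hard}
\gamma(p)\ge c\,|p-p^*|^\kappa .
\end{equation}
Hence all these distributions have growth $\kappa$, with a common constant.

If $r=\kappa=2$, take $S^0=b=1$ and $t\in[0,1]$, so that $\delta=t-1/2$. Here $\psi$ is $4$-Lipschitz, so $|p_t^*-p_{t'}^*|\ge|t-t'|/4$. By \eqref{eq:hard}, Lemma~\ref{lem:test}(b) applies with $L_t=\gamma_t$.

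Otherwise take $\varepsilon=n^{1/r-1}$, $S^0=(3-\varepsilon)/2$ and $b=n^{1/r}$. The laws $G_0$ and $G_{1/n}$ lie in $\cG_r(7)$ and have $\delta=-\varepsilon/2$ and $\delta=\varepsilon/2$. If $\kappa<\infty$, their optimal prices lie on opposite sides of $3$, at distance at least $(\varepsilon/8)^{1/(\kappa-1)}$ from it. If $\kappa=\infty$, the optimal prices are $2$ and $4$, and $\gamma(p)=\delta(p^*-p)/(p^*+\delta)$. In both cases $\gamma_0+\gamma_{1/n}\ge c\varepsilon^q$. Lemma~\ref{lem:test}(a) gives $R_1(\At_n)\ge cn\varepsilon^q=cn^{1-\beta}$ for one of the two laws.

Finally $\Wl_n<1$, so $\E W(\At_n)\le3$. For cyclic policies, Lemma~\ref{lem:R2} gives $R(\At_n)\ge R_1(\At_n)-C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $S^0\sim G_0$. We only use pairs $(b,t)$ with $bt^{1/r}\le\eta$, where $\eta\in(0,1)$ is so small that $G_t\in\cG_r(M)$. Put $\Gamma_t(p)=pA_t'(p)-A_t(p)$, so that $\Psi_t'=-\Gamma_t/A_t^2$. Since $\Gamma_t'=pA_t''$, Theorem~\ref{thm:convex} shows that $\Gamma_t$ is strictly increasing and $C$-Lipschitz.

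We have $m_t-m_{t'}=b(t-t')$, whereas $D_0(G_t,G_{t'})\le|t-t'|\int_0^\infty h$ does not grow with $b$. By Proposition~\ref{prop:sens}, there is $b_0\ge1$ such that for $b\ge b_0$ and all $p$,
\[
\tfrac12b\,|t-t'|\le|\Gamma_t(p)-\Gamma_{t'}(p)|\le2b\,|t-t'| .
\]
By hypothesis $\Gamma_0(\underline p)<0<\Gamma_0(\overline p)$. As $bt\le\eta$, the same holds for $\Gamma_t$ once $\eta$ is small enough. Then $p_t^*$ is the zero of $\Gamma_t$, and so $|p_t^*-p_{t'}^*|\ge cb|t-t'|$. By Theorem~\ref{thm:convex},
\[
\gamma_t+\gamma_{t'}\ge c\,b^2(t-t')^2 .
\]
If $r=2$, apply Lemma~\ref{lem:test}(b) with $b=b_0$ and $t_0=(\eta/b_0)^2$. If $r<2$, apply Lemma~\ref{lem:test}(a) with $b=\eta n^{1/r}$, which exceeds $b_0$ for large $n$. This proves the bound on $R_1$.

Between effective arrivals the workload decreases at unit speed. The arrival intensity accumulated while it exceeds $x>0$ is therefore at most $\Lambda\int_x^\infty h$, and this bounds $\mathbb P(\Wl_n>x)$. Since $h$ decays exponentially, $\E W(\At_n)\le C$. Lemma~\ref{lem:R2} gives the claim for cyclic policies.
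\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dyn}(b)]
Take $\Lambda=e$, $\cP=[1,3]$ and $H(p,w)=e^{-p}k(w)$. Both assumptions hold, with $\varpi$ the projection of $1+z$ onto $\cP$. Let $S\ge1$ and $m\in[1,2]$, and let $x\in(1,3)$ solve $x\log(x+1/3)=m$. We claim that the solution of \eqref{eq:hjb} is given by
\[
g=1/x,\qquad z(w)=\log(x+J(w)),\qquad u=g-z' .
\]
Indeed $u(0)=0$. Since $1+z(w)\in\cP$, we have $\Phi(w,z(w))=k(w)e^{-z(w)}=z'(w)$. Since $S\ge1$ and $z'$ vanishes on $[1,\infty)$,
\[
Ku(w)=m/x-\log(x+1/3)+z(w)=z(w).
\]
This proves the claim.

Write $\pi_m(w)=1+z(w)$ for the optimal rule. Then $\ell(p,w)=a_p(w)L(p,w)$, where
\[
L(p,w)=e^{p-\pi_m(w)}-1-(p-\pi_m(w))\ge c\,(p-\pi_m(w))^2 .
\]
Also $u\le1$ and $\E W(\At_n)\le3$. So \eqref{eq:dyn} gives, for every policy,
\[
R^{\rm dyn}(\At_n)\ge\sum_{i\le n}\E L(P_i,\Wl_i)-3 .
\]
For two means $m,m'$ with roots $x,x'$, we have $|\pi_m(w)-\pi_{m'}(w)|\ge c|x-x'|\ge c|m-m'|$ for all $w$. Take $S^0=1$. Then $L_t+L_{t'}\ge cb^2(t-t')^2$ whenever $bt,bt'\le1$. If $r=2$, apply Lemma~\ref{lem:test}(b) with $b=t_0=1$. If $r<2$, apply Lemma~\ref{lem:test}(a) with $b=n^{1/r}$. All the laws used lie in $\cG_r(4)$.
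\end{proof}

\end{document}
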